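# On the Smoothness of Minimizers of Planar Barrier Functionals with a Large Exponent and on the Convergence of Quasi-Isometric Grids under Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The barrier functional $\int(\Gamma-\varphi(Du))^{-p}dx$ is studied for orientation-preserving mappings of a plane domain. The distortion measure $\varphi$ is smooth, isotropic, strictly polyconvex and strongly elliptic, has compact sublevel sets, and satisfies Hill's inequality. If $p$ exceeds a threshold depending only on $\varphi$ and $\Gamma$, then every locally bi-Lipschitz local minimizer is shown to be smooth in the interior and to stay strictly below the barrier there. For every $p>0$, including the exponent $p=1$ of Garanzha's functional, global minimizers on shape-regular triangulations of a polygon converge along subsequences to minimizers of the continuous problem. This holds for all but countably many $\Gamma$ above the least attainable distortion, and without exceptions for large $p$. The boundary data must come from a smooth diffeomorphism whose distortion on the boundary is less than $\Gamma$. Both results rest on a parabolic flow adapted to $\varphi$.

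**Keywords:** quasi-isometric mappings, polyconvex functionals, barrier method, regularity of minimizers, grid refinement, locking materials.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^2$ be a bounded domain, and let $\varphi(A)$ measure the distortion of a matrix $A$ with $\det A>0$. To construct a mapping $u:\Omega\to\mathbb R^2$ whose distortion is less than a given number $\Gamma$, one minimizes

$$J_\Gamma(u)=\int_\Omega\Theta(\varphi(Du))\,dx,\qquad \Theta(z)=\begin{cases}(\Gamma-z)^{-p},&z<\Gamma,\\ +\infty,&z\ge\Gamma,\end{cases}\tag{1}$$

where $p>0$. The basic example is

$$\varphi(A)=\frac\theta2\Big(\det A+\frac1{\det A}\Big)+(1-\theta)\frac{|A|^2}{2\det A},\qquad 0<\theta<1.\tag{2}$$

For this $\varphi$ and $p=1$, functional (1) is an increasing affine function of Garanzha's quasi-isometric functional (see [1, formula (17)] and [2]). In mechanical terms, (1) is the energy of a locking material.

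Polyconvexity gives the existence of minimizers [3], and the barrier makes them Lipschitz. Garanzha and Kaporin [1] proved that a gradient method for the discretized functional remains feasible and drives the gradient to zero on a fixed grid. They pointed out that convergence under grid refinement was an open problem. The computations in [4] produce smooth mappings with distortion bounds that hardly depend on the grid. This suggests two questions. Are the exact minimizers smooth? Do the discrete minimizers approach them?

The existing theory answers neither question. Evans' theorem [5] gives only partial regularity and does not admit barriers. Strong polyconvexity alone does not exclude singular minimizers, even on a two-dimensional domain [6]. The results for neo-Hookean energies [7] and conformally invariant energies [8] use the special form of those integrands. Daneri and Pratelli [9] approximate planar bi-Lipschitz mappings by diffeomorphisms, but with a large loss in the constant, so (1) may be infinite at every approximant.

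Our main results are as follows. Let $\varphi$ have Properties 1–4 of Section 2. They hold for (2) and for standard neo-Hookean and Ogden densities.

(i) If $p\ge p_0(\varphi,\Gamma)$, then every locally bi-Lipschitz local minimizer of (1) is of class $C^\infty$ and satisfies $\varphi(Du)<\Gamma$ at every interior point (Theorem 3). No smallness of $\Gamma$ and no condition on the boundary values is needed.

(ii) Let $\Omega$ be a polygon. Let the boundary values come from a smooth diffeomorphism with distortion less than $\Gamma$ on $\partial\Omega$, and let $\Gamma$ exceed the least attainable distortion. Then, on shape-regular grids, the discrete minima converge to the exact minimum, and global discrete minimizers converge along subsequences in every $W^{1,r}$, $r<\infty$ (Theorem 5). For fixed $p>0$, at most countably many $\Gamma$ must be excluded. No exception occurs when $p\ge p_0(\varphi,\Gamma)$.

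The threshold $p_0$ is not explicit, and smoothness is not proved for $p=1$.

The main step is the construction of a matrix $g(A)$ such that a convex function of $\varphi(Du)$ is a strict subsolution along the flow $u_t=g^{ij}(Du)\partial_i\partial_ju$ (Theorem 1). The closest earlier work is that of Andrews and Carapetis [10]. They showed that the flow $u_t=(\lambda_1+\lambda_2)^{-2}\Delta u$ of smooth torus diffeomorphisms preserves two-sided bounds on the singular values $\lambda_i$ of $Du$. A flow of area-preserving mappings was studied in [11]. Here the flow must respect the level sets of a prescribed $\varphi$ and must start from a nonsmooth minimizer. Testing minimality along an auxiliary flow is the idea of the flow interchange method [12]. In Lemma 4 we adapt two arguments of Caffarelli [13, 14].

## 2. THE DISTORTION MEASURE AND AN ADAPTED DIFFUSION MATRIX

### 2.1. Assumptions on the Distortion Measure

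Let $\mathbb G$ be the set of $2\times2$ matrices with positive determinant. The following properties are assumed throughout.

**Property 1** (isotropy). We have $\varphi\in C^\infty(\mathbb G)$ and $\varphi(RAR')=\varphi(A)$ for all rotations $R,R'$.

Thus $\varphi(A)=q(\lambda_1,\lambda_2)$, where $q$ is a smooth symmetric function of the singular values. Its derivatives are denoted by $q_i$ and $q_{ij}$.

**Property 2** (barrier and coercivity). Each set $K_\Gamma=\{A\in\mathbb G:\varphi(A)\le\Gamma\}$ is compact.

We put $\varphi_0=\min\varphi$ and always take $\Gamma>\varphi_0$.

**Property 3** (polyconvexity and ellipticity). We have $\varphi(A)=F(A,\det A)$ with $F$ strictly convex on $\mathbb R^{2\times2}\times(0,\infty)$. Moreover, $\varphi''(A)[X,X]>0$ whenever $\operatorname{rank}X=1$.

**Property 4** (Hill's inequality [15]). The function $(\ell_1,\ell_2)\mapsto q(e^{\ell_1},e^{\ell_2})$ has a positive definite Hessian.

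Two standard facts will be used repeatedly.

**Lemma 1.** *Let $\Phi:\mathbb R\to(-\infty,+\infty]$ be convex, lower semicontinuous, nondecreasing, and strictly increasing where it is finite. Let locally Lipschitz mappings $u_k$ with $Du_k\in K_\Gamma$ converge uniformly to $u$ on a bounded open set. Then $Du\in K_\Gamma$ a.e. and*

$$\int\Phi(\varphi(Du))\le\liminf\int\Phi(\varphi(Du_k)).$$

*If the integrals on the right converge to the one on the left and it is finite, then $Du_k\to Du$ in every $L^r$, $r<\infty$.*

**Proof.** Let $\nu_x$ be the Young measure of a subsequence of $Du_k$. By the weak continuity of the determinant [3], the $\nu_x$-mean of $(A,\det A)$ is $(Du,\det Du)(x)$. Jensen's inequality gives the first two assertions. Since $F$ is strictly convex, equality forces $\nu_x$ to be a point mass for almost every $x$. ∎

**Lemma 2.** *Let $u_0$ be injective, locally bi-Lipschitz and orientation-preserving on an open set $U$. Let $v$ be locally Lipschitz, $Dv\in K_\Gamma$ a.e., and $v=u_0$ outside a compact subset of $U$. Then $v$ is injective and locally bi-Lipschitz.*

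**Proof.** The mapping $v$ is quasiregular, hence open and discrete with positive local indices [16]. Let $U'\Subset U$ be a smooth open set containing the compact set. For almost every $y$ we have $\deg(v,U',y)=\deg(u_0,U',y)\le1$. If two points of $U'$ had the same image, an open set of values would be covered twice, which is impossible. So $v$ is quasiconformal. Its inverse is a Sobolev mapping with the bounded derivative $(Dv)^{-1}\circ v^{-1}$. ∎

### 2.2. Examples of Distortion Measures

In logarithmic variables, (2) equals $\theta\cosh(\ell_1+\ell_2)+(1-\theta)\cosh(\ell_1-\ell_2)$. This gives Properties 1, 2 and 4. The function

$$F(A,d)=\frac\theta2\Big(d+\frac1d\Big)+(1-\theta)\frac{|A|^2}{2d}$$

has a positive definite Hessian, which gives Property 3.

All four properties also hold for

$$\varphi(A)=c_0(\lambda_1^\alpha+\lambda_2^\alpha)+c_1(\det A)^2-c_2\log\det A,\qquad \alpha>1,\quad c_0,c_2>0,\quad c_1\ge0.$$

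This is an Ogden density, and it is neo-Hookean for $\alpha=2$.

### 2.3. A Quadratic Form in the Second Derivatives

Let $g(A)=(g^{ij}(A))$ be a smooth field of symmetric positive definite matrices. For a smooth mapping $u$, write $A=Du$, $H=D^2u$, and $\varphi^\alpha_k=\partial\varphi/\partial A^\alpha_k$. Put $V=g^{ij}(A)\partial_i\partial_ju$, also written $g:D^2u$. Repeated indices are summed, and $\nabla\varphi$ denotes the gradient of $x\mapsto\varphi(Du(x))$. Define

$$Q=\operatorname{div}(g\nabla\varphi)-\varphi^\alpha_k\,\partial_kV^\alpha.$$

The third derivatives of $u$ cancel, and

$$Q=g^{kj}\varphi''[\partial_kA,\partial_jA]+(\partial_kg^{kj})\,\partial_j\varphi-\varphi^\alpha_k(\partial_kg^{ij})H^\alpha_{ij}.\tag{3}$$

For fixed $A$, this is a quadratic form in $H$, and it depends linearly on $g$.

We call $H$ *tangential* if $\nabla\varphi=0$. At a noncritical $A$, this means that $\partial_1A$ and $\partial_2A$ are tangent to the level set of $\varphi$. For such $H$, the value of $Q$ depends only on the restriction of $g$ to that level set.

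Fix a noncritical level. Parametrize the part $\lambda_1\ge\lambda_2$ of the level curve of $q$ by a parameter $s$ such that

$$\dot\lambda_1=-q_2,\qquad\dot\lambda_2=q_1.$$

Given positive functions $g_1(s),g_2(s)$, we set

$$g(A)=R'^{\,T}\operatorname{diag}(g_1,g_2)R'\quad\text{for}\quad A=R\operatorname{diag}(\lambda_1,\lambda_2)R'.\tag{4}$$

By rotational invariance, it suffices to study $Q$ at diagonal matrices. For $\lambda_1>\lambda_2$, put

$$\beta=\frac{\lambda_1q_1-\lambda_2q_2}{\lambda_1^2-\lambda_2^2},\qquad \beta'=\frac{\lambda_2q_1-\lambda_1q_2}{\lambda_1^2-\lambda_2^2},\qquad \kappa=q_{11}q_2^2-2q_{12}q_1q_2+q_{22}q_1^2,$$

$$\delta=\frac{g_1-g_2}{\lambda_1^2-\lambda_2^2},\qquad a_1=\frac{\dot g_1-2\delta\lambda_2q_1}{2g_1},\qquad a_2=\frac{\dot g_2+2\delta\lambda_1q_2}{2g_2}.$$

The second differential of an isotropic function at a diagonal matrix is [17]

$$\varphi''[X,X]=\sum_{i,j}q_{ij}X_{ii}X_{jj}+\beta(X_{12}^2+X_{21}^2)+2\beta'X_{12}X_{21}.\tag{5}$$

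Hence $\beta$ and $\beta'$ extend smoothly to $\lambda_1=\lambda_2$, and $\beta>0$ by Property 3.

Every tangential $H$ has the form

$$\partial_1A=\begin{pmatrix}-q_2\sigma&q_2\sigma'\\ z'&q_1\sigma\end{pmatrix},\qquad \partial_2A=\begin{pmatrix}q_2\sigma'&z\\ q_1\sigma&-q_1\sigma'\end{pmatrix}$$

with four free parameters $z,\sigma,z',\sigma'$.

**Lemma 3.** *For tangential $H$, we have $Q=Q_1+Q_2$, where*

$$\begin{aligned}Q_1&=g_2\big[\beta z^2+2(\beta'-a_2)q_1\sigma z+\beta q_1^2\sigma^2\big]+g_1(\kappa+2a_1q_1q_2)\sigma^2,\\ Q_2&=g_1\big[\beta z'^2+2(\beta'+a_1)q_2\sigma'z'+\beta q_2^2\sigma'^2\big]+g_2(\kappa-2a_2q_1q_2)\sigma'^2.\end{aligned}\tag{6}$$

**Proof.** By (5), the first term of (3) equals

$$g_1\big[\kappa\sigma^2+\beta(q_2^2\sigma'^2+z'^2)+2\beta'q_2\sigma'z'\big]+g_2\big[\kappa\sigma'^2+\beta(z^2+q_1^2\sigma^2)+2\beta'q_1\sigma z\big].$$

The second term vanishes.

An increment $X$ of $A$ turns the eigenvectors of $A^TA$ through the angle $(\lambda_1X_{12}+\lambda_2X_{21})/(\lambda_1^2-\lambda_2^2)$. Therefore,

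$$\partial_1g^{12}=\delta(\lambda_1q_2\sigma'+\lambda_2z'),\qquad\partial_2g^{12}=\delta(\lambda_1z+\lambda_2q_1\sigma).$$

The $i$th diagonal entry of $g$ has the derivatives $\sigma\dot g_i$ and $-\sigma'\dot g_i$ in $x_1$ and $x_2$. So the expression subtracted in (3) is

$$q_1\big[-q_2\dot g_1\sigma^2+\dot g_2\sigma z+2q_2\sigma'\partial_1g^{12}\big]+q_2\big[-\dot g_1\sigma'z'+q_1\dot g_2\sigma'^2+2q_1\sigma\,\partial_2g^{12}\big].$$

Collecting terms gives (6). ∎

### 2.4. Construction of the Diffusion Matrix

**Theorem 1.** *There is a smooth field $g$ of symmetric positive definite matrices on $\mathbb G$ with the following property. For every $\Gamma$, there are $M(\Gamma),c(\Gamma)>0$ such that*

$$Q+M(\Gamma)\,g\nabla\varphi\cdot\nabla\varphi\ge c(\Gamma)|H|^2\qquad\text{for all }A\in K_\Gamma\text{ and all }H.\tag{7}$$

**Proof.** By Properties 2 and 4, $q$ has exactly one critical point. It is the minimum, and by symmetry it has the form $(\mu,\mu)$.

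Fix a level above $\varphi_0$. In logarithmic variables, the level curve is a symmetric closed curve of positive curvature with normal $(\lambda_1q_1,\lambda_2q_2)$. As $s$ increases along the half $\lambda_1\ge\lambda_2$, this normal turns from the direction $(-1,-1)$ through $(0,-1)$ and $(1,0)$ to $(1,1)$. The half-curve therefore consists of three closed arcs:

$$\text{I: }q_1,q_2\le0;\qquad\text{II: }q_1\ge0\ge q_2;\qquad\text{III: }q_1,q_2\ge0.$$

Only the first point of I and the last point of III lie on the diagonal. We make $Q_1$ and $Q_2$ positive definite on each arc and then join the pieces.

*Step 1: arcs I and III.* The matrix with $X_{11}=-q_2$, $X_{22}=q_1$ and $X_{12}=-X_{21}=\sqrt{q_1q_2}$ has rank one. By (5) and Property 3,

$$\kappa+2(\beta-\beta')q_1q_2>0.$$

Choose $0<\varepsilon<\min\beta$ so small that $\gamma=\beta'-\beta+\varepsilon$ satisfies $\kappa-2\gamma q_1q_2>0$ on both arcs. If $a_2=-a_1=\gamma$, then $\beta'-a_2=\beta'+a_1=\beta-\varepsilon$, so both forms (6) are positive definite. The condition $a_2=-a_1=\gamma$ is the linear system

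$$\dot g_1=-2\gamma g_1+2\lambda_2q_1\frac{g_1-g_2}{\lambda_1^2-\lambda_2^2},\qquad \dot g_2=2\gamma g_2-2\lambda_1q_2\frac{g_1-g_2}{\lambda_1^2-\lambda_2^2}.\tag{8}$$

Its off-diagonal coefficients are nonnegative on I and nonpositive on III. Thus a positive solution stays positive when continued forward on I or backward on III, that is, away from the diagonal.

System (8) is singular at a diagonal point $(\lambda,\lambda)$. Near such a point, we take instead

$$g=\mathrm{Id}+\delta_0(A^TA-\lambda^2\,\mathrm{Id})$$

with a constant $\delta_0$. Then $\delta=\delta_0$, and $a_2=-a_1=2\delta_0\lambda q_1$ at the diagonal point. Since $q_1\ne0$ there, we can make this value equal to $\gamma$. By continuity, (6) remains valid at that point and is positive definite near it. From a nearby off-diagonal point, we continue $g_1,g_2$ by (8).

*Step 2: arc II.* Write $\rho=\lambda_1-\lambda_2>0$ and take

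$$g_1=g_2=\rho^{-2}.$$

Then $\delta=0$ and $a_1=a_2=a=(q_1+q_2)/\rho$. Put

$$T=\beta-\beta'=\frac{q_1+q_2}{\lambda_1+\lambda_2},\qquad w=\lambda_1q_1+\lambda_2q_2.$$

Since $\beta+\beta'=(q_1-q_2)/\rho$, we have

$$\beta^2-(\beta'-a)^2=-\frac{4\lambda_1q_2T}{\rho^2},\qquad \beta^2-(\beta'+a)^2=-\frac{4\lambda_2q_1T}{\rho^2},\qquad \beta a=\frac{(\lambda_1q_1-\lambda_2q_2)T}{\rho^2}.$$

Hence the forms $\rho^2Q_1$ and $\rho^2Q_2$ have the same determinant, namely $\beta\kappa-2Twq_1q_2/\rho^2$. The identity $\beta\rho^2+2\lambda_1\lambda_2T=w$ rewrites it as

$$\beta\Big(\kappa+\frac{q_1q_2w}{\lambda_1\lambda_2}\Big)-\frac{q_1q_2w^2}{\lambda_1\lambda_2\rho^2}.\tag{9}$$

The expression in parentheses is the Hessian form of Property 4 evaluated at the vector $(-q_2/\lambda_1,\ q_1/\lambda_2)$, so it is positive. Since $q_1q_2\le0$, determinant (9) is positive. Both forms are therefore positive definite.

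*Step 3: joining the pieces.* Multiplying the pieces by positive constants, we match $g_1$ at the common point of I and II, where $q_1=0$. We likewise match $g_2$ at the common point of II and III, where $q_2=0$. At the two junctions of Step 1, both functions already match.

Near each junction $s_0$, we now have two smooth positive pairs $g^-$ and $g^+$, each giving positive definite forms, and

$$|q_2(g_1^+-g_1^-)|+|q_1(g_2^+-g_2^-)|\le C|s-s_0|.$$

The coefficients in (6) are linear in $g_1$, $g_2$, $q_2\dot g_1$ and $q_1\dot g_2$. For any $\eta>0$, there is a smooth $\chi$ that rises from 0 to 1 inside $(s_0,s_0+\eta)$ and satisfies $|(s-s_0)\dot\chi|\le\eta$. The forms for $(1-\chi)g^-+\chi g^+$ differ by $O(\eta)$ from convex combinations of the forms for $g^\pm$. They are positive definite for small $\eta$.

Formula (4) now defines a smooth $g$ on the whole level set. Extend it smoothly to a neighborhood. By compactness, $Q$ is positive on nonzero tangential $H$ at all sufficiently close levels.

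*Step 4: the minimum level.* Near the critical set $\mu\,SO(2)$, take $g=\mathrm{Id}$. At $A=\mu\,\mathrm{Id}$, we have $Q=\sum_k\varphi''[\partial_kA,\partial_kA]$. By Properties 1 and 4, the nonnegative form $\varphi''$ vanishes exactly on skew-symmetric matrices. A tensor $H^\alpha_{ij}$ that is skew in $\alpha,i$ and symmetric in $i,j$ is zero. So $Q$ is positive definite on all $H$ at levels close to $\varphi_0$.

*Step 5: all levels.* Combine these fields using a locally finite partition of unity in the variable $\varphi$. The derivatives of the partition produce terms containing $\nabla\varphi$, which vanish on tangential $H$. Hence $Q>0$ whenever $\nabla\varphi=0$ and $H\neq0$. Compactness of $K_\Gamma\times\{|H|=1\}$ gives (7). ∎

We fix this $g$ and define

$$p_0(\Gamma)=\max\{6,\ 2(\Gamma-\varphi_0)\,M(\Gamma+1)\}.\tag{10}$$

## 3. THE SMOOTHING FLOW

### 3.1. Evolution of the Distortion

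For a smooth function $\zeta(x)\ge0$, consider the system

$$u_t=\zeta^2g(Du):D^2u.\tag{11}$$

Define the vector field $Y^k=\varphi^\alpha_kV^\alpha-g^{kj}\partial_j\varphi$. It can be written as

$$Y=(\omega(\partial_2A),\,-\omega(\partial_1A)),\qquad\omega(X)=(\varphi^\alpha_1g^{2j}-\varphi^\alpha_2g^{1j})X^\alpha_j,\tag{12}$$

where $\omega$ is a smooth 1-form on $\mathbb G$. For any function $\Phi\in C^{1,1}_{\rm loc}$, the definition of $Q$ gives

$$\partial_t\Phi(\varphi)=\operatorname{div}(\zeta^2g\nabla\Phi(\varphi))-\zeta^2\big(\Phi'Q+\Phi''g\nabla\varphi\cdot\nabla\varphi\big)+\Phi'\,\nabla(\zeta^2)\cdot Y.\tag{13}$$

Suppose that $Du$ lies in a fixed sublevel set, and put $\Psi=e^{N\varphi}$. For large $N$, relations (7) and (13) and Young's inequality yield

$$\Psi_t-\operatorname{div}(\zeta^2g\nabla\Psi)\le-c\,\zeta^2|D^2u|^2+C|\nabla\zeta|^2,\tag{14}$$

$$\Psi_t-\zeta^2g:D^2\Psi\le-c\,\zeta^2|D^2u|^2+C|\nabla\zeta|^2.\tag{15}$$

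For (15), note that the two left-hand sides differ by at most $CN\Psi(\zeta^2|D^2u||\nabla\varphi|+\zeta|\nabla\zeta||D^2u|)$. This is absorbed in the same way once $N$ is large.

Below we use the Schauder estimates, the Krylov–Safonov estimates, and the Aleksandrov–Krylov maximum principle for scalar linear parabolic equations [18]. They apply to each component of (11).

### 3.2. A Liouville Property

**Lemma 4.** *Let $u$ be a smooth solution of $u_t=g(Du):D^2u$ on $\mathbb R^2\times(-\infty,0]$ with $Du\in K_\Gamma$. Then $u$ is affine.*

**Proof.** Put $\mathcal L=\partial_t-g(Du):D^2$ and $P_R=B_R\times(-R^2,0]$. Differentiating the equation gives $|\mathcal LA^\alpha_k|\le C|D^2u|^2$. By (15), for a small $\varepsilon>0$, the functions $\Psi$ and $\Psi+\varepsilon A^\alpha_k$ are bounded subsolutions of $\mathcal L$.

Let $Z$ be one of these functions. Then $h=\sup Z-Z$ is a nonnegative supersolution with infimum zero. Fix $\eta\in(0,1)$. The weak Harnack inequality bounds a power mean of $h$ over $B_R\times(-R^2,-\eta R^2)$ by $C(\eta)$ times the infimum of $h$ over $B_R\times(-\eta R^2/2,0]$. That infimum tends to zero as $R\to\infty$.

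Hence each function $Z(Rx,R^2t)$ converges in measure on $P_1$ to a constant. The same is then true of $Du(Rx,R^2t)$. So there is a constant matrix $g_\infty$ with

$$g(Du(Rx,R^2t))\to g_\infty\quad\text{in }L^3(P_1)\quad\text{as }R\to\infty.\tag{16}$$

Let $\mathcal E(R)=R^{-1}\min_l\sup_{P_R}|u-l|$, where $l$ ranges over affine mappings of $x$. Since $u$ is Lipschitz in $x$, comparison with paraboloids gives $|u(x,t)-u(x,t')|\le C|t-t'|^{1/2}$. Thus $\mathcal E$ is bounded.

Choose $\vartheta<1/2$ such that every solution of $v_t=g_\infty:D^2v$ with $|v|\le1$ on $P_1$ is within $\vartheta/4$ of an affine mapping on $P_\vartheta$. We claim that $\mathcal E(\vartheta R)\le\mathcal E(R)/2$ for all large $R$.

Suppose this fails along $R_k\to\infty$. With the optimal $l_k$, set

$$v_k(x,t)=\frac{(u-l_k)(R_kx,R_k^2t)}{R_k\,\mathcal E(R_k)}.$$

Then $|v_k|\le1$ on $P_1$, and $v_k$ solves a linear equation with the coefficients $g_k$ appearing in (16). By the Krylov–Safonov Hölder estimate, a subsequence converges uniformly on each $P_r$, $r<1$.

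The limit solves the equation with coefficients $g_\infty$. Indeed, for a smooth test function $\psi$, the error $(g_k-g_\infty):D^2\psi$ tends to zero in $L^3$. The Aleksandrov–Krylov principle, applied to the difference between a component of $v_k$ and $\psi$, then gives the viscosity inequalities. The choice of $\vartheta$ now yields a contradiction, which proves the claim.

It follows that $\mathcal E(R)\le2^{-m}\mathcal E(\vartheta^{-m}R)\to0$ as $m\to\infty$. So $\mathcal E(R)=0$ for all large $R$. ∎

### 3.3. Existence of the Flow

From now on, $\zeta\in C_c^\infty(\mathbb R^2)$, $\zeta\ge0$, $|\nabla\zeta|\le1$, and $U_\zeta=\{\zeta>0\}$.

**Lemma 5.** *For every $\Gamma'$, there are $t_0,C>0$, depending only on $\varphi$, $\Gamma'$ and $\zeta$, with the following property. If $v$ is smooth near $\operatorname{supp}\zeta$ and $Dv\in K_{\Gamma'}$, then (11) has a solution on $U_\zeta\times[0,t_0]$ with initial value $v$. It is smooth for $t>0$, $Du$ is continuous up to $t=0$, $Du\in K_{\Gamma'+1}$, and*

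$$\zeta|D^2u|\le Ct^{-1/2},\qquad|u(t)-u(0)|\le C\zeta\,t^{1/2}.\tag{17}$$

**Proof.** For $x_0\in U_\zeta$, put $r=\zeta(x_0)$ and rescale by $x=x_0+ry$, $u=r\tilde u$. On the disc $|y|<1/2$, system (11) keeps its form. The new factor $\zeta/r$ lies in $[1/2,3/2]$, and its derivatives are bounded uniformly in $x_0$.

We work with mappings for which the rescalings of $u-v$ are bounded in $C^{2+\alpha,1+\alpha/2}$ uniformly in $x_0$. Linear equations with frozen coefficients are solvable in this class: exhaust $U_\zeta$, use multiples of $\zeta e^{Ct}$ as barriers, and apply the interior Schauder estimates. The usual contraction argument then gives a solution for a short time. By interpolation and the Schauder estimates, it continues as long as $Du$ stays in a compact subset of $\mathbb G$ and $\zeta|D^2u|$ stays bounded.

Use (15) on $K_{\Gamma'+1}$. The function $\log\zeta$ tends to $-\infty$ at $\partial U_\zeta$, while $\zeta^2D^2\log\zeta$ is bounded. Applying the maximum principle to $\Psi+\varepsilon\log\zeta$ and letting $\varepsilon\to0$ gives $\sup\Psi(t)\le\sup\Psi(0)+Ct$. So $Du$ cannot leave $K_{\Gamma'+1}$ before a time $t_0\le1$ that is independent of $v$.

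It remains to prove the first bound in (17), uniformly over all solutions on closed subintervals $[0,t']$ of $[0,t_0]$. Suppose there are solutions $u_k$ with $N_k=\sup t^{1/2}\zeta|D^2u_k|\to\infty$. Choose points $(x_k,t_k)$ where this quantity is at least $N_k/2$. Put $\zeta_k=\zeta(x_k)$, $r_k=1/|D^2u_k(x_k,t_k)|$, and

$$\tilde u_k(y,s)=r_k^{-1}\big[u_k(x_k+r_ky,\ t_k+r_k^2\zeta_k^{-2}s)-u_k(x_k,t_k)\big].$$

We have $r_k/\zeta_k\le2t_k^{1/2}/N_k\to0$. On the set $|y|\le\zeta_k/(2r_k)$, $-N_k^2/8\le s\le0$, we have $|D^2\tilde u_k|\le4\sqrt2$. Also $|D^2\tilde u_k(0,0)|=1$.

By interpolation and the Schauder estimates, a subsequence converges locally, with all derivatives, to a solution as in Lemma 4. The limit is not affine, which is a contradiction.

So the first bound holds, and the solution exists up to $t_0$. The second bound follows by integrating $|u_t|\le C\zeta t^{-1/2}$. ∎

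We need the following theorem of Daneri and Pratelli [9, Theorem 1.1]. *An orientation-preserving $L$-bi-Lipschitz mapping of a bounded open subset of $\mathbb R^2$ is the limit, uniformly and in $W^{1,2}$, of smooth orientation-preserving diffeomorphisms whose bi-Lipschitz constants are bounded in terms of $L$.*

**Theorem 2.** *Let $u_0$ be bi-Lipschitz on a bounded open set $U\supset\operatorname{supp}\zeta$, and let $Du_0\in K_\Gamma$ a.e. Then there are injective, locally bi-Lipschitz mappings $u(t):U\to\mathbb R^2$, $0\le t\le t_0$, with $u(0)=u_0$ and the following properties.*

(a) *They equal $u_0$ outside $U_\zeta$. In $U_\zeta$, for $t>0$, they are smooth and satisfy (11) and (17).*

(b) *We have $\varphi(Du(t))\le\Gamma+Ct$, and $Du(t)\to Du_0$ in $L^2(U)$ as $t\to0$.*

(c) *For every $\Phi\in C^{1,1}_{\rm loc}(\mathbb R)$,*

$$\int_{U_\zeta}\Phi(\varphi)\,dx\,\Big|_0^t+\int_0^t\!\!\int_{U_\zeta}\zeta^2\big(\Phi'Q+\Phi''g\nabla\varphi\cdot\nabla\varphi\big)=\int_0^t\!\!\int_{U_\zeta}\Phi'\,\nabla(\zeta^2)\cdot Y.\tag{18}$$

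**Proof.** Let $v_k$ be the approximants of $u_0$ just described. Their derivatives lie in one set $K_{\Gamma'}$. Let $u_k$ be the solutions given by Lemma 5. By (17) and the Schauder estimates, a subsequence converges, with all derivatives, locally in $U_\zeta\times(0,t_0]$.

The limit $u$ satisfies (11) and (17). The difference $u(t)-u_0$ has a bounded derivative in $U_\zeta$ and tends to zero at $\partial U_\zeta$. Its extension by zero is therefore Lipschitz, and Lemma 2 applies. This proves (a) and the injectivity.

For $t>0$, the flux terms in (13) and (14) are $O(\zeta)$ by (17). Integrating against a cutoff function of $\zeta/\eta$ gives a flux error of at most $C|\{0<\zeta<\eta\}|$, which tends to zero with $\eta$. So these relations can be integrated over $U_\zeta$ without boundary terms.

Apply (14) to $u_k$. The integral of $(\Psi-e^{N\Gamma}-Ct)_+$ does not increase in time. Its initial value tends to zero as $k\to\infty$, since $Dv_k\to Du_0$ in $L^2$. In the limit we obtain $\Psi\le e^{N\Gamma}+Ct$, which gives the bound in (b). Integrating (14) itself and letting $k\to\infty$, we obtain

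$$\int_{U_\zeta}\Psi(Du(t))+c\int_0^t\!\!\int_{U_\zeta}\zeta^2|D^2u|^2\le\int_{U_\zeta}\Psi(Du_0)+Ct.$$

Lemma 1 now gives $Du(t)\to Du_0$ in $L^2$.

Finally, integrate (13) over $U_\zeta\times(t_1,t)$ and let $t_1\to0$. The last inequality justifies the limit, and (18) follows. ∎

### 3.4. The Barrier Functional along the Flow

The bound in Theorem 2(b) would allow $u(t)$ to cross the barrier. The next lemma shows that it does not when $p$ is large. With $\Theta$ as in (1), put

$$f=\Theta(\varphi(Du))^{1/2},\qquad e=\Theta'(\varphi)|D^2u|^2+|\nabla f|^2,\qquad E(t)=\int_{U_\zeta}f^2\,dx.$$

Note that $f\ge(\Gamma-\varphi_0)^{-p/2}>0$ and $\Theta'=pf^{2+2/p}$. Space integrals in the lemma are over $U_\zeta$.

**Lemma 6.** *In Theorem 2, let $p\ge p_0(\Gamma)$ and $E(0)<\infty$. Then, for small $t$, we have $E(t)\le E(0)+Ct$, and $f^2(t)\to f^2(0)$ in $L^1$ as $t\to0$. The function $\zeta^2e$ is integrable in space and time, and*

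$$E(t)-E(0)+c_*\int_0^t\!\!\int\zeta^2e\le\int_0^t\!\!\int\Theta'\,\nabla(\zeta^2)\cdot Y,\tag{19}$$

*where $c_*>0$ depends only on $\varphi$, $\Gamma$ and $p$. At each such time,*

$$\|\zeta f^2\|_{L^2}\le CE+C\Big(E\int\zeta^2e\Big)^{1/2},\qquad \int|\Theta'\,\nabla(\zeta^2)\cdot Y|\le\frac{c_*}2\int\zeta^2e+C(1+E^2).\tag{20}$$

**Proof.** Restrict $t$ so that $\varphi\le\Gamma+1$. For $k>1/(\Gamma-\varphi_0)$, define finite functions $\Theta_k$ by

$$\Theta_k(\varphi_0)=\Theta(\varphi_0),\qquad\frac{\Theta_k'(z)}{\Theta_k(z)}=\frac p{\max(\Gamma-z,\,1/k)}.$$

Define $f_k,e_k,E_k$ using $\Theta_k$ in place of $\Theta$. Then $\Theta_k\uparrow\Theta$ everywhere. Where $\varphi<\Gamma$, we also have $\Theta_k'\uparrow\Theta'$ and $e_k\uparrow e$.

Since $\log\Theta_k$ is convex, (10) gives, on $[\varphi_0,\infty)$,

$$\Theta_k''\ge\frac{(\Theta_k')^2}{\Theta_k}\ge2M(\Gamma+1)\,\Theta_k'.$$

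We also have $\Theta_k'\le p\,\Theta_k^{1+1/p}\le Cf_k^3$. By (7),

$$\Theta_k'Q+\Theta_k''g\nabla\varphi\cdot\nabla\varphi\ge c(\Gamma+1)\,\Theta_k'|D^2u|^2+\tfrac12\Theta_k''g\nabla\varphi\cdot\nabla\varphi\ge c_*e_k.$$

So (18) gives (19) for the truncated quantities.

The Sobolev inequality $\|\zeta f_k^2\|_{L^2}\le C\|\nabla(\zeta f_k^2)\|_{L^1}$ gives the first bound in (20) for these quantities. Since $\zeta$ is smooth, nonnegative and compactly supported, $|\nabla\zeta|^2\le C\zeta$. Therefore,

$$|\Theta_k'\nabla(\zeta^2)\cdot Y|\le C(\zeta^2e_k)^{1/2}(\zeta f_k^3)^{1/2},\qquad\int_S\zeta f_k^3\le\|\zeta f_k^2\|_{L^2}\Big(\int_Sf_k^2\Big)^{1/2}\tag{21}$$

for any measurable $S\subset U_\zeta$. With Young's inequality, this gives the second bound in (20). All constants are independent of $k$.

Combining the truncated versions of (19) and (20), we obtain

$$E_k(t)+\frac{c_*}2\int_0^t\!\!\int\zeta^2e_k\le E(0)+C\int_0^t(1+E_k^2).$$

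On a time interval independent of $k$, the left-hand side is thus at most $E(0)+Ct$.

Let $k\to\infty$. Monotone convergence gives $E(t)\le E(0)+Ct$, so $\varphi<\Gamma$ a.e. at each time. It also gives the integrability of $\zeta^2e$, as well as (20) and (21) without truncation. Dominated convergence then gives (19).

Finally, $f^2(t)\to f^2(0)$ in measure and $\limsup_{t\to0}E(t)\le E(0)$. These two facts imply convergence in $L^1$. ∎

## 4. SMOOTHNESS OF MINIMIZERS

Let $u:\Omega\to\mathbb R^2$ be locally bi-Lipschitz and orientation-preserving. We call $u$ a *local minimizer* if every point has a neighborhood $U$ on which functional (1) is finite and cannot be decreased by another such mapping that equals $u$ outside a compact subset of $U$. We may take $U$ to be a disc on which $u$ is bi-Lipschitz.

### 4.1. An Integral Inequality

**Lemma 7.** *Let $p\ge p_0(\Gamma)$, and let $u$ be a local minimizer. Then $u\in W^{2,2}_{\rm loc}$, $f\in W^{1,2}_{\rm loc}$, and $e\in L^1_{\rm loc}$. For every nonnegative $\zeta\in C_c^\infty(U)$,*

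$$c_*\int\zeta^2e\,dx\le\int\Theta'(\varphi)\,\nabla(\zeta^2)\cdot Y\,dx.\tag{22}$$

**Proof.** By homogeneity, we may assume $|\nabla\zeta|\le1$. Start the flow of Theorem 2 at $u$. Minimality gives $E(t)\ge E(0)$. By (19), there are times $t_n\to0$ at which $u(t_n)$ satisfies (22) with both sides finite. By (20), the quantities $\int\zeta^2e$ and $\|\zeta f^2\|_{L^2}$ are bounded along $t_n$.

Consequently, locally in $U_\zeta$, we have $u(t_n)\rightharpoonup u$ in $W^{2,2}$ and $f(t_n)\rightharpoonup f$ in $W^{1,2}$. By compact embedding, $Du(t_n)$, $f(t_n)$ and $\Theta'(\varphi(Du(t_n)))$ converge in every $L^r_{\rm loc}(U_\zeta)$, $r<\infty$. The left-hand side of (22) is lower semicontinuous under this convergence.

The field $Y$ is linear in $D^2u$. So the right-hand integral converges on each set $\{\zeta\ge\eta\}$. The integral over $\{0<\zeta<\eta\}$ tends to zero with $\eta$, uniformly in $n$. This follows from (21) and the $L^1$ convergence of $f^2(t_n)$.

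Thus (22) holds for $u$. Since $\zeta$ is arbitrary, the regularity assertions follow as well. ∎

### 4.2. Separation from the Barrier

**Theorem 3.** *Let $\varphi$ have Properties 1–4, and let $p\ge p_0(\Gamma)$. Then every local minimizer $u$ of (1) belongs to $C^\infty(\Omega)$. It satisfies $\varphi(Du)<\Gamma$ everywhere in $\Omega$ and solves the Euler–Lagrange equations classically. If $\varphi$ is real-analytic, so is $u$.*

**Proof.** Consider discs $B_r$, $r\le R$, whose centers range over a compact subset of $U$, with $R$ small and fixed. The constants below do not depend on the center. Put

$$I(r)=\int_{B_r}e\,dx,\qquad\Lambda(r)=rI'(r)=r\int_{\partial B_r}e,$$

and let $\bar f(r)$ be the mean of $f$ over $\partial B_r$.

In (22), let radial functions $\zeta$ tend to the indicator of $B_r$. By (12), for almost every $r$,

$$c_*I(r)\le\Big|\int_{\partial B_r}\Theta'\,\omega(\partial_\tau A)\Big|,\tag{23}$$

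where $\partial_\tau$ is the tangential derivative. For almost every $r$, both $A$ and $f$ are absolutely continuous on $\partial B_r$.

We claim that

$$I(r)\le C\,\bar f(r)^{1/p}\Lambda(r).\tag{24}$$

The oscillation of $f$ on the circle is at most $C\Lambda^{1/2}$. Since $f$ has a positive lower bound, there is $\varepsilon_0>0$ such that $\Lambda\le\varepsilon_0$ implies $\bar f/2\le f\le2\bar f$ on the circle. If $\Lambda>\varepsilon_0$, then (24) holds because $I(r)\le I(R)\le C$.

Let $\Lambda\le\varepsilon_0$. Since $\Theta'=pf^{2+2/p}$, we have on the circle

$$L:=\int_{\partial B_r}|\partial_\tau A|\le C\bar f^{\,-1-1/p}\Lambda^{1/2},\qquad \operatorname{osc}(\Theta'\omega)\le C\bar f^{\,2+2/p}L+C\bar f^{\,1+2/p}\Lambda^{1/2}.$$

The integral of $\partial_\tau A$ over the circle is zero, so a constant covector can be subtracted from $\Theta'\omega$ in (23). The right-hand side of (23) is therefore at most

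$$L\operatorname{osc}(\Theta'\omega)\le C(1+\bar f^{\,1/p})\Lambda.$$

This proves (24).

Now use the variable $s=\log(R/r)$. Then

$$\frac{dI}{ds}=-\Lambda,\qquad\Big|\frac{d\bar f}{ds}\Big|\le C\Lambda^{1/2}.$$

The value of $\bar f$ at $s=0$ is bounded by the trace theorem. The Cauchy–Schwarz inequality gives $\bar f\le C(1+s)^{1/2}$. Inserting this in (24), we get $I\le-C(1+s)^{1/2}\,dI/ds$, and hence $I\le C\exp(-c\sqrt s)$. Therefore,

$$\int_0^\infty\Lambda^{1/2}ds\le\sum_{n\ge0}\Big(\int_n^{n+1}\Lambda\,ds\Big)^{1/2}\le C\sum_{n\ge0}\exp(-c\sqrt n/2)<\infty.$$

So the means $\bar f$ are bounded uniformly in the center and the radius. It follows that $f$ is locally bounded, that is, $\Gamma-\varphi(Du)$ has a positive lower bound on compact sets.

Inequality (24) now reads $I\le CrI'$, so $I(r)\le Cr^{2\alpha}$ for some $\alpha\in(0,1)$. Since $e\ge c|D^2u|^2$, Morrey's lemma gives $Du\in C^{0,\alpha}_{\rm loc}$.

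Small smooth variations with compact support are therefore admissible, and $u$ is a weak solution of the Euler–Lagrange system. The Hessian of the integrand is $\Theta'\varphi''+\Theta''\varphi'\otimes\varphi'$, which satisfies the strict Legendre–Hadamard condition. Weak solutions of class $C^{1,\alpha}$ of such a system are smooth, and they are analytic if the integrand is analytic [19, Chapter 6]. ∎

## 5. CONVERGENCE UNDER GRID REFINEMENT

Let $\Omega$ be a bounded polygonal Lipschitz domain. Let $b$ be a smooth orientation-preserving diffeomorphism defined on a neighborhood of $\overline\Omega$. Denote by $\mathcal A$ the set of Lipschitz mappings $u$ with $u=b$ on $\partial\Omega$ and $\det Du>0$ a.e. Put

$$\Gamma_b=\max_{\partial\Omega}\varphi(Db),\qquad\Gamma_c=\inf_{u\in\mathcal A}\operatorname*{ess\,sup}_\Omega\varphi(Du),\qquad\Gamma_*=\max(\Gamma_b,\Gamma_c).$$

The distortion of $b$ inside $\Omega$ may be arbitrarily large.

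### 5.1. Smoothing with Prescribed Boundary Values

**Theorem 4.** *Let $\Gamma>\Gamma_b$, $u\in\mathcal A$, and $\varphi(Du)\le\Gamma$ a.e. Then there are diffeomorphisms $\hat u_t\in C^\infty(\overline\Omega)$, equal to $b$ near $\partial\Omega$, such that, as $t\to0$,*

$$\hat u_t\to u\ \text{ in }W^{1,2}(\Omega),\qquad\max\varphi(D\hat u_t)\le\Gamma+o(1).$$

*If, in addition, $p\ge p_0(\Gamma)$ and $J_\Gamma(u)<\infty$, then $\max\varphi(D\hat u_t)<\Gamma$ for small $t$, and $J_\Gamma(\hat u_t)\to J_\Gamma(u)$.*

**Proof.** Extend $u$ by $b$ to a neighborhood $U$ of $\overline\Omega$. By Lemma 2, after shrinking $U$, the extension is bi-Lipschitz. We may also assume that $\sup_{U\setminus\Omega}\varphi(Db)<\Gamma$. Apply Theorem 2 with $\zeta$ equal to a positive constant near $\overline\Omega$. Fix a small $t$, and put $s=t^{1/3}$ and $d(x)=\operatorname{dist}(x,\Omega)$.

*Step 1: the flow outside $\Omega$.* Let $s/2\le d(x)\le3s$. For $0\le t'\le t$, the function $y=u(t')-b$ on the disc $B_{s/2}(x)$ vanishes initially and is bounded by $Ct^{1/2}$. It also satisfies $|\partial_{t'}y-\zeta^2g:D^2y|\le C$. Compare its components with

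$$Ct^{1/2}s^{-2}\big(|x'-x|^2+Ct'\big)+Ct'.$$

This gives $|y(x,t)|\le Ct^{5/6}$. Since $|D^2y|\le Ct^{-1/2}$ at time $t$, interpolation on the scale $t^{2/3}$ gives $|Du(t)-Db|\le Ct^{1/6}$ on the layer $\{s\le d\le2s\}$.

*Step 2: gluing to $b$.* Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi=1$ for $d\le s$, $\psi=0$ for $d\ge2s$, and $|\nabla\psi|\le C/s$. The mapping

$$v=b+\psi\,(u(t)-b)$$

is smooth on $U$. It equals $u(t)$ for $d\le s$, and $Dv=Db+o(1)$ uniformly for $d\ge s$. So $\varphi(Dv)\le\Gamma+Ct$ and $Dv\to Du$ in $L^2(U)$.

*Step 3: restoring the boundary values.* Let $X_s$ be the flow of a smooth vector field, compactly supported in $U$, that points out of $\Omega$ transversally to every closed side. After multiplying the field by a constant, we have $d\ge3s$ on $X_s(\partial\Omega)$ for small $s$. Let $Z_s=b\circ X_{-s}\circ b^{-1}$ on $b(U)$, extended by the identity. Put

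$$\hat u_t=Z_s\circ v\circ X_s.$$

Then $\hat u_t=b$ near $\partial\Omega$, and $D\hat u_t=(Dv)\circ X_s+O(s)$. Together with Lemma 2, this proves the first assertion.

*Step 4: the energy.* Let $p\ge p_0(\Gamma)$ and $J_\Gamma(u)<\infty$. By Lemma 6, the integral of $(\Gamma-\varphi(Du(t)))^{-p}$ is bounded. Near $\overline\Omega$, we have $|\nabla\varphi|\le Ct^{-1/2}$.

Suppose that $\Gamma-\varphi\le\eta\le1$ at a point with $d\le s$. Then $\Gamma-\varphi\le2\eta$ on a disc of radius $c\eta t^{1/2}$, so $\eta^{2-p}t\le C$. Since $p\ge6$, it follows that

$$\Gamma-\varphi(Du(t))\ge ct^{1/4}\qquad\text{on }\{d\le s\}.$$

For $d\ge s$, the difference $\Gamma-\varphi(Dv)$ is bounded below by a positive constant. Since $s=o(t^{1/4})$, we obtain

$$\Gamma-\varphi(D\hat u_t)\ge(1-o(1))\,(\Gamma-\varphi(Dv))\circ X_s>0.$$

The set $X_s(\Omega)\setminus\Omega$ has area $O(s)$. Hence

$$J_\Gamma(\hat u_t)\le(1+o(1))\int_{\{d\le s\}}\Theta(\varphi(Du(t)))\,dx+O(s).$$

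The right-hand side tends to $J_\Gamma(u)$ by the $L^1$ convergence in Lemma 6. Lemma 1 gives the matching lower bound. ∎

### 5.2. Convergence of Discrete Minimizers

Consider any shape-regular family of triangulations of $\Omega$ with mesh size $h\to0$. Let $\mathcal A_h$ be the set of continuous piecewise affine mappings that have a positive Jacobian on every cell and equal $b$ at the boundary nodes. Put

$$m(\Gamma)=\inf_{\mathcal A}J_\Gamma,\qquad m_h(\Gamma)=\inf_{\mathcal A_h}J_\Gamma,\qquad\Gamma_h=\inf_{u\in\mathcal A_h}\max_\Omega\varphi(Du).$$

For $\Gamma>\Gamma_c$, the value $m(\Gamma)$ is finite, and it is attained by Lemma 1. For fixed $p$, the function $m$ is nonincreasing, so it has at most countably many discontinuities.

**Theorem 5.** *Let $\varphi$ have Properties 1–4, and let $p>0$.*

(a) *We have $\Gamma_c\le\liminf\Gamma_h\le\limsup\Gamma_h\le\Gamma_*$. In particular, $\Gamma_h\to\Gamma_c$ if $\Gamma_b\le\Gamma_c$.*

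(b) *For every $\Gamma>\Gamma_*$, the value $m_h(\Gamma)$ is finite on all sufficiently fine grids, and*

$$m(\Gamma)\le\liminf m_h(\Gamma)\le\limsup m_h(\Gamma)\le m(\Gamma-0).$$

(c) *Let $\Gamma>\Gamma_*$, and suppose that $m$ is continuous at $\Gamma$ or that $p\ge p_0(\Gamma)$. Then $m_h(\Gamma)\to m(\Gamma)$. Every sequence $u_h\in\mathcal A_h$ with $J_\Gamma(u_h)-m_h(\Gamma)\to0$ has a subsequence that converges, uniformly and in every $W^{1,r}$ with $r<\infty$, to an injective minimizer of $J_\Gamma$ on $\mathcal A$. If $p\ge p_0(\Gamma)$, the limit is a smooth diffeomorphism of $\Omega$.*

**Proof.** Mappings $u_h\in\mathcal A_h$ with a common bound on $\varphi(Du_h)$ are uniformly Lipschitz. A subsequence converges uniformly to a mapping that equals $b$ on $\partial\Omega$. Lemma 1 then gives the lower bounds in (a) and (b).

For the upper bounds, let $\hat u$ be one of the diffeomorphisms of Theorem 4. By shape regularity, its nodal interpolants converge to it in $W^{1,\infty}$. They belong to $\mathcal A_h$ for small $h$. Applying this for each $\Gamma>\Gamma_*$ proves (a).

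Let $\Gamma_*<\Gamma_1<\Gamma$, and let $u$ minimize $J_{\Gamma_1}$. Apply Theorem 4 with the bound $\Gamma_1$. The approximants stay uniformly below the level $\Gamma$, so

$$J_\Gamma(\hat u_t)\to J_\Gamma(u)\le m(\Gamma_1).$$

Interpolation gives $\limsup m_h(\Gamma)\le m(\Gamma_1)$. Letting $\Gamma_1\uparrow\Gamma$ proves (b).

If $p\ge p_0(\Gamma)$, apply the second assertion of Theorem 4 to a minimizer of $J_\Gamma$ itself. This gives $\limsup m_h(\Gamma)\le m(\Gamma)$. Thus $m_h(\Gamma)\to m(\Gamma)$ in both cases of (c).

By Lemma 1, every uniform limit of a subsequence of $u_h$ is a minimizer, and the derivatives converge strongly. Extending the limit by $b$ and applying Lemma 2, we see that it is injective and locally bi-Lipschitz. If $p\ge p_0(\Gamma)$, Theorem 3 shows that it is smooth. ∎

**Remark 1.** Some condition on $Db$ at the boundary is necessary. If one cell fills a corner $x_0$ of $\Omega$, its Jacobian matrix is fixed by the boundary data and tends to $Db(x_0)$. Such grids are eventually infeasible when $\varphi(Db(x_0))>\Gamma$.

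**Remark 2.** With $\varphi$ given by (2) and $p=1$, Theorem 5 applies to the planar quasi-isometric functional of [1, 2]. It concerns global discrete minimizers and almost-minimizers. The gradient method of [1] guarantees only stationarity, and no claim is made here about other discrete stationary points.
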